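# Spectral Rounding under Partition Constraints with Application to Algebraic Connectivity: Two Ports per Station Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many ports a base station must switch on in the port-gain model of Zhang, Wei, Yi and Hu, where each node divides a unit of gain among its incident links. An exact maximizer of the algebraic connectivity may need a number of ports linear in the size of the network. We show that on every connected graph, two ports per station retain at least $1/60$ of the optimum, whereas one port retains no constant fraction. For $k\ge3$, gains that are multiples of $1/k$ retain the fraction $1-2\sqrt{k-1}/k$. Moreover, the number of ports needed for relative loss $\varepsilon$ lies between $(2-o(1))/\varepsilon^2$ and $\lceil4/\varepsilon^2\rceil$. The guarantees hold in the semidefinite order against any given allocation. The proof is existential. It combines a barrier estimate for expected characteristic polynomials with an allocation under which every link has effective resistance below one.

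## 1. Introduction

When a selection problem is relaxed to a semidefinite program (SDP), the solution is a fractional sum of rank-one matrices, which must then be rounded without losing much of its smallest eigenvalue. Batson et al. (2012) show by a barrier method that in dimension $n$, relative error $\varepsilon$ is attainable with $O(n/\varepsilon^2)$ reweighted terms. Allen-Zhu et al. (2021) reach the same order with unit weights under one cardinality constraint. Lau and Zhou (2022) allow many linear constraints, but their rounding may violate each by an amount proportional to $n$. Marcus et al. (2015) and Kyng et al. (2020) round independent random choices through interlacing polynomials; their bounds are useful when each term is small relative to the sum. Brown et al. (2024) treat general partition constraints, for which the natural relaxation has no constant integrality gap, in fixed dimension.

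The application considered here is the model of Zhang et al. (2018). Each base station has the same budget of port gain, and the weight of a link is the sum of the gains at its two ends. They maximize the algebraic connectivity by a distributed flow, with no limit on the number of ports in use. The same SDP describes optimal randomized gossip (Boyd et al., 2006), while Göring et al. (2008) pool the budgets. Two choices per node are known to give weaker forms of connectivity. Goyal et al. (2009) show that two random spanning trees preserve the cuts of a bounded-degree graph up to a logarithmic factor. Chen and Chen (2026) show that two random edges per node leave only linearly many edges between components. We know of no earlier guarantee that both respects every station's budget and bounds every station's number of ports by a constant.

The contribution is such a guarantee. Let $c_k$ be the fraction of the optimal algebraic connectivity that can be retained on every connected graph with at most $k$ active ports per station. We prove that $c_1=0$, that $c_2\ge1/60$, and that
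$$
1-\frac{2\sqrt{k-1}}{k}\ \le\ c_k\ \le\ 1-\frac{2}{\sqrt{2k}+5}\qquad(k\ge3).
$$
We also show that a constant fraction survives when only a small fixed proportion of the stations use a second port. The interlacing and multivariate barrier framework is that of Marcus et al. (2015). The new ingredients are a barrier step that treats all $k$ choices of a station together (Proposition 6), and a resistance bound particular to the port-gain model (Proposition 8).

## 2. Preliminaries and Notations

We write $\mathbf 1$ for the all-one vector, $\mathbf e_j$ for a coordinate vector, $\succeq$ for the semidefinite order and $\partial_j$ for $\partial/\partial z_j$.

A real polynomial $P(z_0,\dots,z_N)$ is *real stable* if it does not vanish when all variables have positive imaginary part. In one variable this means that it is nonzero and has only real roots. A real point $\zeta$ is *above the roots* of $P$ if $P(\zeta+y)>0$ for every $y\ge0$. The *barrier functions* of $P$ are $\Phi_P^i=\partial_iP/P$. We use the following standard facts.

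**Lemma 1** (Borcea and Brändén, 2008; Marcus et al., 2015).

1. *If $B$ is symmetric and $A_1,\dots,A_N\succeq0$, then $\det(z_0I+B+\sum_iz_iA_i)$ is real stable.*
2. *If $P$ is real stable, so is $(1\pm\partial_j)P$. Fixing a variable of $P$ at a real value gives a real stable polynomial or zero.*
3. *Let $\chi_1,\dots,\chi_r$ be monic of the same positive degree, with all convex combinations real-rooted. For any convex combination $\chi$, the largest root of some $\chi_a$ is at most the largest root of $\chi$.*

## 3. Problem Formulation and the Expected Characteristic Polynomial

Let $v_1,\dots,v_N$ be finitely supported random vectors in $\mathbb R^n$, and put $A_i=\mathbb E\,v_iv_i^T$. Assume that a matrix $M\succ0$ satisfies
$$
\operatorname{tr}(M^{-1}A_i)\le1,\qquad i=1,\dots,N.\tag{1}
$$
The matrix $M$ need not be $\sum_iA_i$. Given $k\ge2$, the problem is to select vectors $v_{i1},\dots,v_{ik}$ from the support of each $v_i$, with repetitions allowed, so that
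$$
\sum_{i=1}^N\sum_{s=1}^kv_{is}v_{is}^T\ \succ\ \sigma\sum_{i=1}^NA_i-tM.\tag{2}
$$
The constants $\sigma$ and $t$, and an auxiliary constant $\tau$, are
$$
\begin{aligned}
k=2:&\quad \tau=\tfrac2{15},&&t=\tfrac15,&&\sigma=\tfrac7{30};\\
k\ge3:&\quad \tau=\sqrt{k-1}-1,&&t=\tau+\tfrac{\tau}{1+\tau},&&\sigma=\tfrac{k\tau}{1+\tau}.
\end{aligned}
$$
Direct calculation gives
$$
\sigma\Big(1+\frac1\tau\Big)\le k,\qquad
\gamma_k:=\frac{\sigma-t}{k}=\begin{cases}1/60,&k=2,\\ 1-2\sqrt{k-1}/k,&k\ge3.\end{cases}\tag{3}
$$
Set $B=tM-\sigma\sum_iA_i$ and define the real stable polynomials
$$
P_0(z)=\det\Big(z_0I+B+\sum_{i=1}^Nz_iA_i\Big),\qquad P_j=(1+\partial_j)^kP_{j-1}\quad(1\le j\le N).
$$

**Proposition 2.** *If the origin is above the roots of $P_N$, then some selection satisfies (2).*

**Proof.** For a square matrix $X$ and a random vector $v$ with $\mathbb E\,vv^T=C$,
$$
\mathbb E\det(X+vv^T)=\det X+\operatorname{tr}(\operatorname{adj}(X)C)=(1+\partial_y)\det(X+yC)\big|_{y=0}.
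$$
Hence, for any independent finitely supported vectors $v_{is}$ with second moments $C_{is}$,
$$
\chi(x):=\mathbb E\det\Big(xI+B+\sum_{i,s}v_{is}v_{is}^T\Big)
=\prod_{i,s}(1+\partial_{y_{is}})\det\Big(xI+B+\sum_{i,s}y_{is}C_{is}\Big)\Big|_{y=0}.
$$
By Lemma 1, this monic polynomial is real-rooted whatever the distributions are.

Condition on the value of one vector. Every convex combination of the resulting polynomials arises from another distribution of that vector, so it is real-rooted. By Lemma 1(3), the vector can be fixed without increasing the largest root. Fix all the vectors in turn in this way.

If we start with $v_{is}$ distributed as $v_i$, then $\chi(x)=P_N(x,0,\dots,0)$, whose roots are negative. For the final selection, $\det(xI+B+\sum v_{is}v_{is}^T)$ therefore has only negative roots. This is (2). ∎

## 4. Barrier Analysis

We begin with one variable. For $\theta>0$, let $\mathcal P_\theta$ be the set of polynomials
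$$
f(x)=c\prod_l(x+r_l),\qquad c>0,\quad r_l>0,\quad \frac{f'(0)}{f(0)}=\sum_l\frac1{r_l}\le\frac1\theta.
$$
Positive constants are included. Part (b) below is the lower barrier estimate of Batson et al. (2012), in the polynomial form of Marcus et al. (2022). We include its short proof.

**Lemma 3.** *Let $f\in\mathcal P_\theta$.*

*(a) If $0\le\delta<\theta$, then $f(\cdot-\delta)\in\mathcal P_{\theta-\delta}$.*

*(b) If $\delta=\theta/(1+\theta)$, then $(f+f')(\cdot-\delta)\in\mathcal P_\theta$.*

**Proof.** Every $r_l$ is at least $\theta$, so $\frac1{r_l-\delta}\le\frac{\theta}{\theta-\delta}\cdot\frac1{r_l}$. Summing over $l$ gives (a).

For (b), the polynomial $f+f'$ is real-rooted, and it is positive on $[-\delta,\infty)$. Put
$$
x_l=\frac1{r_l-\delta},\qquad\phi=\sum_l\frac1{r_l},\qquad D=\sum_l\frac{x_l}{r_l},
$$
so that $\sum_lx_l=\phi+\delta D$. The logarithmic derivative of $f+f'=f\cdot(1+f'/f)$ at $-\delta$ equals
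$$
\phi+\delta D-\frac{\sum_lx_l^2}{1+\phi+\delta D}.
$$
We have $\delta(1+\phi)\le1$, and $D^2\le\phi\sum_lx_l^2/r_l$ by Cauchy–Schwarz. Therefore
$$
\delta D(1+\phi+\delta D)\le D+\delta^2D^2\le D+\delta\sum_l\frac{x_l^2}{r_l}=\sum_lx_l^2.
$$
So the logarithmic derivative is at most $\phi\le1/\theta$. ∎

Write $f_m=(1+\frac{d}{dx})^mf$, and define the linear functional $\Lambda f=f_k(-\sigma)$.

**Proposition 4.** *If $g\in\mathcal P_t$, then $\Lambda g>0$, and $\Lambda\big((x+r)g\big)\ge r\,\Lambda g$ for every real $r$.*

**Proof.** We first show that $g_{k-1}(\cdot-\sigma)\in\mathcal P_\tau$.

- For $k\ge3$, apply Lemma 3(a) with $\delta=\tau/(1+\tau)$ to reach $\mathcal P_\tau$, and then apply Lemma 3(b) $k-1$ times. The total shift is $k\delta=\sigma$.
- For $k=2$, apply Lemma 3(b) first, with shift $1/6$, and then Lemma 3(a) with shift $1/15$. The total shift is $7/30$, and the final class is $\mathcal P_{2/15}$.

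It follows from this and (3) that
$$
0<\Lambda g\le\Big(1+\frac1\tau\Big)g_{k-1}(-\sigma)\le\frac k\sigma\,g_{k-1}(-\sigma).
$$
Leibniz's rule gives $((x+r)g)_k=(x+r)g_k+kg_{k-1}$. Hence
$$
\Lambda\big((x+r)g\big)=(r-\sigma)\Lambda g+kg_{k-1}(-\sigma)\ge r\,\Lambda g.\qquad∎
$$

To pass to several variables, we use the familiar partial fraction expansion of a barrier function.

**Lemma 5.** *Let $\zeta$ be above the roots of a real stable $P$, and let $-r_l<0$ be the roots of $x\mapsto P(\zeta+x\mathbf e_j)$. For every $i$ there are $\alpha\in\mathbb R$ and $\alpha_l\ge0$ such that*
$$
\Phi_P^i(\zeta+x\mathbf e_j)=\alpha+\sum_l\frac{\alpha_l}{x+r_l}.\tag{4}
$$
*In particular, $\Phi_P^i(\zeta+y)\le\Phi_P^i(\zeta)$ for every $y\ge0$.*

**Proof.** Suppose all variables lie in the open upper half-plane. The roots of $P$ as a polynomial in $z_i$ then lie in the closed lower half-plane, so $\operatorname{Im}\Phi_P^i\le0$.

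By Lemma 1(2), $P(\zeta+x\mathbf e_j)\ne0$ for $\operatorname{Im}x>0$. By continuity, the left side of (4) has nonpositive imaginary part for such $x$. A real rational function with this property has the form $\alpha-\beta x+\sum_l\alpha_l/(x+r_l)$ with $\beta,\alpha_l\ge0$.

Barrier functions are nonnegative above the roots, so letting $x\to+\infty$ shows that $\beta=0$. The last assertion follows by increasing one coordinate at a time. ∎

**Proposition 6.** *Let $\zeta$ be above the roots of a real stable $P$, and suppose $\Phi_P^j(\zeta)\le1/t$. Then $\zeta-\sigma\mathbf e_j$ is above the roots of $Q=(1+\partial_j)^kP$, and*
$$
\Phi_Q^i(\zeta-\sigma\mathbf e_j)\le\Phi_P^i(\zeta)\qquad\text{for all }i.
$$

**Proof.** For $y\ge0$, Lemma 5 shows that $x\mapsto P(\zeta+y+x\mathbf e_j)$ belongs to $\mathcal P_t$. Its image under $\Lambda$ is $Q(\zeta+y-\sigma\mathbf e_j)$, which is positive by Proposition 4. This proves the first assertion.

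Now let $f(x)=P(\zeta+x\mathbf e_j)$ and $h(x)=(\partial_iP)(\zeta+x\mathbf e_j)$. By (4),
$$
h=\alpha f+\sum_l\alpha_lg^{(l)},\qquad g^{(l)}=\frac{f}{x+r_l}\in\mathcal P_t.
$$
Proposition 4 gives $\Lambda g^{(l)}\le\Lambda f/r_l$. Consequently
$$
\Phi_Q^i(\zeta-\sigma\mathbf e_j)=\frac{\Lambda h}{\Lambda f}\le\alpha+\sum_l\frac{\alpha_l}{r_l}=\Phi_P^i(\zeta).\qquad∎
$$

Treating the $k$ factors together is what reaches $k=2$. For a single factor $1+\partial_j$, the same argument permits only a shift below $t/2$, and two such shifts would not give $\sigma>t$.

**Proposition 7.** *Under (1), some selection satisfies (2).*

**Proof.** At $\zeta=(0,\sigma,\dots,\sigma)$, the matrix in the definition of $P_0$ equals $tM\succ0$. Thus $\zeta$ is above the roots of $P_0$, and
$$
\Phi_{P_0}^i(\zeta)=\operatorname{tr}(M^{-1}A_i)/t\le1/t\qquad(1\le i\le N).
$$
Apply Proposition 6 for $j=1,\dots,N$ in turn. No barrier increases, so its hypothesis holds at each step. At the end, the origin is above the roots of $P_N$, and Proposition 2 applies. ∎

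## 5. Algebraic Connectivity Maximization with Few Ports

We now apply Proposition 7 to port gains. The main point is that $M$ can be taken to be the Laplacian of a feasible allocation, so that the error term $tM$ can be paid for out of the stations' own budgets.

### 5.1 Motivation and Modeling

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ nodes, and let $\mathcal E(i)$ be the set of links at node $i$. For $e=\{i,j\}$, put $b_e=\mathbf e_i-\mathbf e_j$, with either sign. Following Zhang et al. (2018), an *allocation* $w$ consists of gains
$$
w_e^{(i)}\ge0\quad(e\in\mathcal E(i)),\qquad\sum_{e\in\mathcal E(i)}w_e^{(i)}=1\quad(i\in\mathcal V).
$$
Its Laplacian is
$$
L_w=\sum_{i\in\mathcal V}\sum_{e\in\mathcal E(i)}w_e^{(i)}b_eb_e^T.
$$
The optimal value of their SDP is $\lambda^*(\mathcal G)=\max_w\lambda_2(L_w)$, where $\lambda_2$ is the second smallest eigenvalue. Determinants, inverses and strict inequalities of Laplacians are taken on $\mathbf 1^\perp$.

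The port $(i,e)$ is *active* if $w_e^{(i)}>0$. Only the ports that a station itself powers are counted, so a station may also be reached through links powered by its neighbours. Let $\mathcal W_k$ be the set of allocations with at most $k$ active ports at each station, and define
$$
c_k=\inf_{\mathcal G}\ \max_{q\in\mathcal W_k}\frac{\lambda_2(L_q)}{\lambda^*(\mathcal G)}.
$$

Exact optimality can require many ports. Since $\operatorname{tr}L_w=2N$, we have $\lambda_2(L_w)\le2N/(N-1)$. On the complete graph, equality holds exactly when all links have the same weight. Some station must then activate at least $(N-1)/2$ ports.

### 5.2 An Allocation with Small Resistances

Maximizing a determinant to control leverage goes back to Kiefer and Wolfowitz (1960), and Lee (2023) uses it with one budget per hyperedge. With separate budgets, that argument by itself bounds only the average over the stations. In the port-gain model a link is available to both of its ends, and this yields a uniform bound.

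**Proposition 8.** *There is an allocation $u$ with $L_u\succ0$ and $b_e^TL_u^{-1}b_e<1$ for every $e\in\mathcal E$.*

**Proof.** Let $u$ maximize $\det L_u$ over all allocations. The maximum is positive because $\mathcal G$ is connected. Put $R_e=b_e^TL_u^{-1}b_e$, which is the derivative of $\log\det L_u$ with respect to either gain on $e$. By optimality, every active port $(i,e)$ satisfies
$$
R_e=g_i:=\max_{e'\in\mathcal E(i)}R_{e'}.
$$

Let $g=\max_ig_i$ and $S=\{i:g_i=g\}$. If $i\in S$ and its port on $e=\{i,j\}$ is active, then $g_j\ge R_e=g$, so $j\in S$. Hence
$$
L_S=\sum_{i\in S}\sum_{e\in\mathcal E(i)}u_e^{(i)}b_eb_e^T
$$
is a Laplacian supported on $S$, and its rank is at most $|S|-1$. Since $0\preceq L_S\preceq L_u$,
$$
g\,|S|=\operatorname{tr}(L_u^{-1}L_S)\le\operatorname{rank}L_S\le|S|-1.\qquad∎
$$

### 5.3 Rounding the SDP Solution

Anari and Oveis Gharan (2015) lower effective resistances with an auxiliary matrix before applying interlacing. Here the auxiliary matrix is $L_u$, and it cancels exactly.

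**Theorem 9.** *Let $\mathcal G$ be connected, let $w$ be any allocation, and let $k\ge2$. There is an allocation $q\in\mathcal W_k$, all of whose gains are multiples of $1/k$, such that*
$$
L_q\succ\gamma_kL_w,\qquad\gamma_2=\frac1{60},\qquad\gamma_k=1-\frac{2\sqrt{k-1}}k\quad(k\ge3).
$$
*In particular, $c_k\ge\gamma_k$.*

**Proof.** Take $u$ from Proposition 8. Since $0<t<\sigma$,
$$
p=\frac t\sigma\,u+\Big(1-\frac t\sigma\Big)w
$$
is an allocation. Work in $\mathbf 1^\perp$, and let $v_i=b_e$ with probability $p_e^{(i)}$. Then $\sum_iA_i=L_p$, and (1) holds with $M=L_u$ by Proposition 8.

Proposition 7 selects $k$ incident links at each station, counted with multiplicity. Let the station place gain $1/k$ on each of them. The resulting allocation satisfies
$$
kL_q\succ\sigma L_p-tL_u=(\sigma-t)L_w,
$$
and (3) completes the proof. ∎

In randomized gossip, $w^{(i)}$ is the distribution by which node $i$ picks a partner, and the mean update matrix is $I-L_w/(2N)$. So on any graph, suitable fixed lists of two partners per node, used with a fair coin, give a spectral gap within a factor 60 of the optimum.

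Most stations can even dispense with their second port.

**Corollary 10.** *For every allocation $w$ and every $0<\eta\le1$, there is $q'\in\mathcal W_2$ with $L_{q'}\succeq\frac{\eta^2}{3840}L_w$ in which at most $\eta N$ stations have two active ports.*

**Proof.** We use the following case of the dual set sparsification lemma of Boutsidis et al. (2014), in which the second set is the standard basis. If $x_1,\dots,x_K$ span $\mathbb R^n$ and $n<m\le K$, then some set $J$ of at most $m$ indices satisfies
$$
\sum_{j\in J}x_jx_j^T\succeq\Big(\frac{\sqrt m-\sqrt n}{\sqrt m+\sqrt K}\Big)^2\sum_{j=1}^Kx_jx_j^T.
$$
Apply this to the $K=2N$ vectors selected in Theorem 9 for $k=2$, with $n=N-1$ and $m=N+\lfloor\eta N\rfloor$. The factor is at least $(\eta/8)^2$. Regard each retained link as an arc leaving the station that selected it. These arcs form a connected spanning multigraph with out-degrees at most two.

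Suppose that a node $i$ has out-degree zero while some node has out-degree two. Let $U$ be the set of nodes from which $i$ can be reached. No arc enters $U$. If $U$ had no node of out-degree two, then no arc would leave it either, and connectivity would give $U=\mathcal V$, a contradiction. So there is a directed path to $i$ from a node of out-degree two. Reversing it gives both ends out-degree one and changes no other out-degree.

Repeat until out-degree zero or out-degree two no longer occurs. In either case, at most $m-N\le\eta N$ nodes have out-degree two. Let each station divide its gain equally among its outgoing arcs, or use any one port if it has none. Every retained arc receives at least $1/2$, so $L_{q'}\succeq(\eta/8)^2L_q\succeq\frac{\eta^2}{3840}L_w$. ∎

### 5.4 Converse Bounds and Examples

The next estimate is of Alon–Boppana type. Srivastava and Trevisan (2018) prove a related bound for the ratio of the extreme nonzero eigenvalues of a weighted Laplacian. We need a bound on $\lambda_2$ alone, with arbitrary gains on the active ports.

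**Proposition 11.** *Fix $d\ge3$ and $k\ge1$. Along any sequence of connected $d$-regular graphs with girth tending to infinity, and for any allocations $q\in\mathcal W_k$ on them,*
$$
\limsup\lambda_2(L_q)\le2\Big(1-\frac2{\sqrt{2k}+5}\Big).
$$

**Proof.** We may assume the upper limit is positive. Fix $0<\lambda<\limsup\lambda_2(L_q)$ and an integer $\rho\ge1$. If $x$ is supported on a set $U$, then
$$
x^TL_qx\ge\lambda_2(L_q)\,(1-|U|/N)\,\|x\|^2.
$$
We can therefore choose a graph in the sequence in which every ball of radius $\rho$ induces a tree, and the principal submatrix of $L_q-\lambda I$ on every such ball is positive definite.

Let $a_{ij}$ be the link weights, and write $i\sim j$ when $a_{ij}>0$. Let $n_i\ge1$ be the number of such $j$. Put $D_i=\sum_ja_{ij}$ and $s_i=D_i-\lambda>0$. Then
$$
\sum_in_i\le2kN,\qquad\Delta:=\sum_is_i=(2-\lambda)N.
$$
For $i\sim j$, define
$$
m_{ij}^0=s_i,\qquad m_{ij}^{h+1}=s_i-\sum_{l\sim i,\ l\ne j}\frac{a_{il}^2}{m_{li}^h}.
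$$
Consider the tree of depth $h$ that grows from $i$ away from $j$ along links of positive weight. The number $m_{ij}^h$ is the Schur complement at $i$ of the principal submatrix of $L_q-\lambda I$ on that tree. It is therefore positive for $h\le\rho$.

Put $\mu_i^h=\max_{j\sim i}m_{ij}^h$. Since $\sum_i\mu_i^0=\Delta$, telescoping gives an $h<\rho$ with $\sum_i(\mu_i^h-\mu_i^{h+1})\le\Delta/\rho$. Let $\pi(i)$ be a neighbour attaining $\mu_i^{h+1}$. The recursion implies
$$
s_i\ge\mu_i^{h+1}+\sum_{l\sim i,\ l\ne\pi(i)}\frac{a_{il}^2}{\mu_l^h}.
$$
Sum over $i$, and set $D_l'=\sum_{i:\,\pi(i)\ne l}a_{il}$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give
$$
\Big(1+\frac1\rho\Big)\Delta\ \ge\ \sum_l\Big(\mu_l^h+\frac1{\mu_l^h}\sum_{i:\,\pi(i)\ne l}a_{il}^2\Big)\ \ge\ 2\sum_l\frac{D_l'}{\sqrt{n_l}}.\tag{5}
$$

Next we bound the omitted weight. Positive definiteness on the star at $l$ gives $\sum_{i\sim l}a_{il}^2/s_i\le s_l$. Hence
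$$
\sum_l(D_l-D_l')=\sum_ia_{i\pi(i)}\le\frac12\sum_i\Big(s_i+\frac{a_{i\pi(i)}^2}{s_i}\Big)\le\Delta.
$$
Let $y_l=\min\{1,D_l'/\lambda\}$. Since $D_l>\lambda$, the last inequality gives $\sum_ly_l\ge N-\Delta/\lambda$.

With $\nu_l=n_l/(2k)$, we have $\sum_l\nu_l\le N$ and $2y_l/\sqrt{\nu_l}+\nu_l\ge3y_l^{2/3}\ge3y_l$. Substituting in (5),
$$
\Big(1+\frac1\rho\Big)\Delta\ge\frac{\lambda}{\sqrt{2k}}\sum_l(3y_l-\nu_l)\ge\frac{2\lambda N-3\Delta}{\sqrt{2k}}.
$$
Divide by $N$ and let $\rho\to\infty$. This gives $(2-\lambda)(\sqrt{2k}+3)\ge2\lambda$, which is equivalent to $2-\lambda\ge4/(\sqrt{2k}+5)$. ∎

**Theorem 12.** *We have $c_1=0$, and $c_k\le1-2/(\sqrt{2k}+5)$ for every $k$. Consequently, for $0<\varepsilon<2/5$, the least $k$ with $c_k\ge1-\varepsilon$ satisfies*
$$
\frac{(2-5\varepsilon)^2}{2\varepsilon^2}\le k\le\Big\lceil\frac4{\varepsilon^2}\Big\rceil.
$$

**Proof.** For arbitrarily large $d$, Lubotzky et al. (1988) construct connected $d$-regular graphs with girth tending to infinity and second largest adjacency eigenvalue at most $2\sqrt{d-1}$. On these graphs, uniform gains show that $\lambda^*\ge2(1-2\sqrt{d-1}/d)$. Apply Proposition 11 and then let $d\to\infty$ to obtain the bound on $c_k$.

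For $k=1$, fix $d$ and let $q\in\mathcal W_1$. The link weights are integers with sum $N$. If $\lambda_2(L_q)>0$, they consist of a spanning tree and one further unit of weight. The largest branch $S$ at a centroid of this tree has $(N-1)/d\le|S|\le N/2$, and the weight leaving $S$ is at most two. Testing with the centred indicator of $S$ gives
$$
\lambda_2(L_q)\le\frac{2N}{|S|(N-|S|)}\le\frac{4d}{N-1}.
$$
Since $\lambda^*$ stays bounded away from zero, $c_1=0$.

The last assertion follows from the upper bound on $c_k$ and from $\gamma_k\ge1-2/\sqrt k$. ∎

Two examples show why the auxiliary allocation and the equal budgets are needed.

**Example 13.** Attach $m>k$ paths of length two to a hub. Let the hub divide its gain equally, and let the two other stations on each path spend everything on the link between them. This allocation $w$ is connected. However, every $q\in\mathcal W_k$ that uses only ports active in $w$ is disconnected. Thus no rounding confined to the support of $w$ can prove Theorem 9.

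**Example 14.** On a star, give each leaf budget one and the hub budget $N(N-1)$. Equal division yields $\lambda_2\ge N$. If the hub has $k<N-1$ active ports, some leaf has weighted degree one, and then $\lambda_2\le N/(N-1)$. Thus without equal budgets, no fixed number of ports retains a constant fraction of the optimum.

## 6. Conclusion

A rounding theorem for rank-one sums under partition constraints has been proved and applied to port gains. On every connected network, two active ports per station retain a constant fraction of the optimal algebraic connectivity, while one port cannot guarantee this. The number of ports needed for relative loss $\varepsilon$ is determined within a factor $2+o(1)$, independently of the network's size and degrees. The exact value of $c_2$ and the remaining factor of two are not settled here, and the proof gives no polynomial-time or distributed procedure for finding the ports.
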